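# Thinning order and local minimax rates in matrix-variate integer-valued autoregressions with diffuse row interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-variate integer-valued autoregressive model of order $p$ thins an $m\times n$ count matrix from the left and from the right, and is usually fitted by least squares. This paper asks how much better its column coefficients can be estimated from $T$ observations when $n\ge2$ and $p$ are fixed and $m$ is large. The unknown row matrices have unit Frobenius norm and entries of size $O(1/m)$, and the process is uniformly stable. The innovations are independent across cells, with unknown nondegenerate light-tailed laws. The column coefficients range over a small fixed neighbourhood of a generic point.

If left thinning is applied first and $(pn+1)(n+1)\le 2^n$, the minimax squared error is of order $1/(mT)$ for every $T\ge n$. For $p=1$ the inequality means at least six columns. If it fails, or if thinning is applied in the other order or in vectorized form, the minimax squared error is at least of order $1/T$, and this is attained for $T\ge m^2$. The existing least squares estimators have asymptotic variance at least of order $1/T$ in every case.

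## 1 Introduction

Counts are often recorded in a table that is updated over time, such as offences of several types in many districts. For real-valued tables, Chen, Xiao and Yang (2021) introduced a bilinear matrix autoregression. Xu, Yang and Zhu (2025) gave an integer-valued version, the MAT-INAR($p$) model, by replacing the two matrix products with left and right thinning operators. They proposed projection (PROJ) and iterated conditional least squares (ICLS) estimators, which converge at rate $T^{-1/2}$ in fixed dimension.

Related count models use reduced-rank coefficients (Cui, Guo and Wang, 2025), signed thinning (Cui and Hu, 2026) or negative binomial thinning (Liu, Xu and Yang, 2026). They too are fitted through the conditional mean. For Gaussian matrix autoregressions, Xu, Sarkar, Khare and Michailidis (2026) bound the error of regularized least squares in growing dimension. We know of no published minimax bound for the MAT-INAR model.

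However, two-sided thinning carries information that is absent from the conditional mean. If left thinning acts first, a unit is sent to a row and can then be copied into several cells of that row. Every row therefore contains clusters whose law is governed by the column coefficients. Whether these clusters can be used depends on the inequality

$$
(pn+1)(n+1)\le 2^n. \tag{1}
$$

We work with many rows and a fixed number of columns. We assume diffuse row interactions, uniform stability and cellwise independent innovations, as specified in (C1)–(C3) below. Near a generic value of the column coefficients we prove three results.

1. If left thinning acts first and (1) holds, the minimax squared error is of order $1/(mT)$ for all $T\ge n$. Thus $n$ observed matrices give consistency as $m\to\infty$, whereas PROJ is defined only when $T>pmn$.
2. In all other cases the minimax squared error is at least of order $1/T$, however large $m$ is. This is the exact order when $T\ge m^2$.
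3. PROJ and ICLS have asymptotic variance at least of order $1/T$. In the first case they therefore lose a factor of order at least $m$.

Several ingredients come from earlier work. Mixed cumulants were used to remove independent errors by Bonhomme and Robin (2009), and to fit count factor models by Podosinnikova, Bach and Lacoste-Julien (2015). Our clusters follow a mixture of Bernoulli products, whose generic identifiability was studied by Allman, Matias and Rhodes (2009). The algebraic input behind (1) is the theorem of Catalisano, Geramita and Gimigliano (2011) on secant varieties. Delattre and Fournier (2016) studied inference for Hawkes processes with interactions of size $1/m$. The contribution here is the threshold and the matching risk bounds, which hold despite $O(m^2)$ nuisance coefficients and $mn$ unknown innovation laws.

Section 2 sets out the model and its properties. Section 3 constructs the estimators, and Section 4 gives the lower bounds. Section 5 treats least squares, and Section 6 concludes. Complete proofs are in the Supplement that follows.

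## 2 The MAT-INAR process with many rows

### 2.1 Three readings of two-sided thinning

Let $a\circ y$ be a sum of $y$ independent Bernoulli($a$) variables. For $A\in[0,1]^{m\times m}$ and $B\in[0,1]^{n\times n}$, put

$$
(A\circ_LY)_{ij}=\sum_k a_{ik}\circ y_{kj},\qquad (Y\circ_RB^\top)_{ij}=\sum_l b_{jl}\circ y_{il},
$$

with all counting series independent. The expression $A\circ_LY\circ_RB^\top$ has three readings:

$$
\text{(L)}\ \ (A\circ_LY)\circ_RB^\top,\qquad
\text{(R)}\ \ A\circ_L(Y\circ_RB^\top),\qquad
\text{(V)}\ \ (B\otimes A)\circ_L\operatorname{vec}Y .
$$

Xu, Yang and Zhu (2025) omit the brackets and identify the expression with (V). All three readings have conditional mean $AYB^\top$, but their laws differ. If $Y$ is a single unit in cell $(k,l)$, the outputs in distinct cells $(i,j)$ and $(i,j')$ have covariance $a_{ik}(1-a_{ik})b_{jl}b_{j'l}$ under (L). Under (R) and (V) they are independent.

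### 2.2 Definition of the model class

Fix $n\ge2$ and $p\ge1$. We observe $Y_1,\dots,Y_T$ from the stationary process

$$
Y_t=\sum_{r=1}^pA_r\circ_LY_{t-r}\circ_RB_r^\top+\mathcal E_t .
$$

The innovations $\mathcal E_t$ are i.i.d. count matrices with mean $\Lambda=(\lambda_{ij})$, independent of the counting series. For a constant $K\geq1$ we assume the following.

- **(C1)** $\|A_r\|_F=1$, and the entries of $A_r$ lie in $[0,K/m]$.
- **(C2)** With $\Phi_+=\sum_rB_r\otimes A_r$, every column sum of $\sum_{h\ge0}\Phi_+^h$ is at most $K$.
- **(C3)** The entries $\varepsilon_{ij}$ of $\mathcal E_t$ are independent. Each has mean and variance at least $1/K$, and $E\exp(\varepsilon_{ij}/K)\le K$.

The normalization in (C1) is that of Xu, Yang and Zhu. The entrywise bound makes the row interactions diffuse. Condition (C2) is a uniform version of their stationarity condition.

Put $N=pn$ and index the pairs (lag, column) by $e=(r,l)$. The parameter of interest is the $n\times N$ matrix $\mathbf B=(B_1,\dots,B_p)$, with columns $b_e=(b_{je})_j$. Write $A_e=A_r$, let $X_{e,t}$ be column $l$ of $Y_{t-r}$, and stack these vectors into $X_t$. Then

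$$
E(\operatorname{vec}Y_t\mid\text{past})=\operatorname{vec}\Lambda+\Phi X_t,
$$

where $\Phi$ has $m\times m$ blocks $\Phi_{je}=b_{je}A_e$.

Set $\mu_e=EX_{e,t}$ and $z_e=m^{-1}\mathbf 1^\top A_e\mu_e$. By (C1), the entries of $A_e$ sum to at least $m/K$. By (C2) and (C3), the entries of $EY_t$ are at least $1/K$ and sum to at most $mnK^3$. Hence $z\in\mathcal Z=[K^{-2},nK^4]^N$.

For $S\subseteq\{1,\dots,n\}$ write $b^S=\prod_{j\in S}b_j$. With $D=2^n-n-1$, define

$$
f(b)=(b^S)_{|S|\ge2}\in\mathbb R^D,\qquad \Psi(z,\mathbf B)=\sum_ez_ef(b_e).
$$

Let $J(\mathbf B)$ be the $D\times N(n+1)$ matrix with blocks $(f(b_e),\nabla f(b_e))$. Let $J_{-e}(\mathbf B)$ be this matrix without the $n$ columns $\nabla f(b_e)$.

We call $\mathbf B^0\in(0,1)^{n\times N}$ **regular** if $\sum_rB_r^0$ has spectral radius less than one, and $J$ and all $J_{-e}$ attain their largest ranks at $\mathbf B^0$. The rank requirement excludes only a proper algebraic subset.

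Fix a regular $\mathbf B^0$. For $\bullet\in\{\mathrm L,\mathrm R,\mathrm V\}$, let $\mathcal P^\bullet$ be the class of processes in that reading which satisfy (C1)–(C3) and $\|\mathbf B-\mathbf B^0\|_F\le\delta$. The local minimax risk is

$$
\mathcal R^\bullet(m,T)=\inf_{\widehat{\mathbf B}}\ \sup_{\mathcal P^\bullet}E\|\widehat{\mathbf B}-\mathbf B\|_F^2 .
$$

**Standing conventions.** The radius $\delta>0$ is sufficiently small and $K$ is sufficiently large, in terms of $\mathbf B^0$ only. We take $m\ge m_0$. The positive constants $c,C,m_0$ depend only on $n,p,\mathbf B^0,\delta,K$.

### 2.3 Probabilistic properties

A *site* is a triple $x=(i,j,t)$, and $Y_x$ is the count there. The span $\operatorname{sp}$ of a collection of times or sites is its latest time minus its earliest time. Put $\widetilde X_t=\operatorname{vec}(Y_t,\dots,Y_{t-p})$, $\Gamma=\operatorname{Var}X_t$ and $\Delta=\operatorname{Cov}(\operatorname{vec}Y_t,X_t)=\Phi\Gamma$.

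**Proposition 1.** *Under (C1)–(C3), in each reading, the following hold with constants depending only on $n,p,K$ and $q$.*

*(a) $\sum_{x_2,\dots,x_q}(1+\operatorname{sp})\,|\operatorname{cum}(Y_{x_1},\dots,Y_{x_q})|\le C_q$ for every $x_1$ and $q\ge1$.*

*(b) $\operatorname{sp}\cdot|\operatorname{cum}(Y_{x_1},\dots,Y_{x_q})|\le C_q/m$.*

*(c) If $V_{s,t}=\langle h_s,\widetilde X_t\rangle$ and $q\ge2$, then*
$$
\sum_{t_2,\dots,t_q}(1+\operatorname{sp})\,|\operatorname{cum}(V_{1,t_1},\dots,V_{q,t_q})|\le C_q\prod_s\|h_s\| .
$$

*(d) The spectrum of $\Gamma$ lies in an interval $[c_1,C_1]$ with $c_1>0$.*

The information about $\mathbf B$ is carried by the average within-row cumulants

$$
k_S=\frac1m\sum_{i=1}^m\operatorname{cum}(Y_{ij,t}:j\in S),\qquad k=(k_S)_{|S|\ge2}.
$$

Let $\varphi_{e,i}$ be row $i$ of $\Phi_{1e}$, with powers taken entrywise. Consider tuples $\sigma=(e_1,d_1,\dots,e_q,d_q)$ with integers $d_s\ge1$ and degree $d=\sum_sd_s\in\{2,\dots,n\}$. For each of these finitely many tuples, put

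$$
\gamma_\sigma=\frac1m\sum_{i=1}^m\operatorname{cum}\big(\langle\varphi_{e_1,i}^{d_1},X_{e_1,t}\rangle,\dots,\langle\varphi_{e_q,i}^{d_q},X_{e_q,t}\rangle\big). \tag{2}
$$

**Proposition 2.** *Under (C1)–(C3), in reading (L),*

$$
k=\Psi(z,\mathbf B)+\sum_\sigma Q_\sigma(\mathbf B)\gamma_\sigma,\qquad |\gamma_\sigma|\le C_0/m .
$$

*The functions $Q_\sigma$ are known, are smooth on $(0,1)^{n\times N}$, and depend only on $n,p$. The constant $C_0$ depends only on $n,p,K$.*

The next result decides whether $\Psi$ locally determines $\mathbf B$.

**Proposition 3.** *Let $\mathbf B^0$ be regular. If (1) holds, $J(\mathbf B^0)$ has full column rank. If (1) fails, then for every $e_0$ there are $\eta_e\in\mathbb R$ and $h_e\in\mathbb R^n$, with $h_{e_0}\ne0$, such that*

$$
\sum_e\{\eta_ef(b_e^0)+\nabla f(b_e^0)h_e\}=0 .
$$

## 3 Cumulant estimation

### 3.1 Estimation method

For $q$ series observed at $T\ge q$ consecutive times, put $\tau=\lfloor T/q\rfloor$ and $\omega=\exp(2\pi\mathrm i/q)$. Following the formula of Good (1975), define

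$$
\widehat{\operatorname{cum}}(V_1,\dots,V_q)=\frac1{q\tau}\sum_{t=1}^{\tau}\operatorname{Re}\prod_{s=1}^qW_{s,t},\qquad W_{s,t}=\sum_{a=0}^{q-1}\omega^aV_{s,t+a\tau}. \tag{3}
$$

**Step 1.** Compute $\widehat k_S=m^{-1}\sum_i\widehat{\operatorname{cum}}(Y_{ij}:j\in S)$.

**Step 2.** If $T\le m$, set every $\widehat\gamma_\sigma=0$. If $T>m$, take three blocks of $\lfloor T/6\rfloor$ times, each preceded by a gap of that length. Using (3) entrywise, estimate $\Gamma$ by $\widehat\Gamma$ on block 1, and $\Delta$ by $\widehat\Delta$ and $\widehat\Delta'$ on blocks 2 and 3. Fix smooth compactly supported real functions $g_\pm$ with $g_\pm(x)=x^{\pm1}$ on $[c_1,C_1]$, and set

$$
\widetilde\Phi=\widehat\Delta\,g_-(\widehat\Gamma),\qquad \widetilde\Phi'=\widehat\Delta'g_-(\widehat\Gamma).
$$

- Suppose $\sigma$ has degree 2. Then $m\gamma_\sigma=\operatorname{tr}(\Phi_{1e}M\Phi_{1e'}^\top)$, where $M$ is a block of $\Gamma$ or $M=\operatorname{diag}(\mu_e)$. Let $\widetilde M$ be the corresponding block of $g_+(\widehat\Gamma)$, or the diagonal matrix of block-1 sample means clipped to the bound in Proposition 1(a). Set $m\widehat\gamma_\sigma=\operatorname{tr}(\widetilde\Phi_{1e}\widetilde M\widetilde\Phi_{1e'}'^{\top})$.
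- Suppose $\sigma$ has degree at least 3. Clip the entries of $\widetilde\Phi$ to $[0,K/m]$ and substitute the resulting rows $\widehat\varphi_{e,i}$ in (2). Estimate the cumulants in (2) by (3) on block 3.

Finally, clip each $\widehat\gamma_\sigma$ to $[-C_0/m,C_0/m]$.

**Step 3.** Let $(\widehat z,\widehat{\mathbf B})$ minimize

$$
\Big\|\widehat k-\Psi(z,\mathbf B)-\sum_\sigma Q_\sigma(\mathbf B)\widehat\gamma_\sigma\Big\|\quad\text{over } z\in\mathcal Z,\ \|\mathbf B-\mathbf B^0\|_F\le\delta .
$$

The dimension of this minimization does not depend on $m$. When $T\le m$, the row matrices are not estimated at all.

### 3.2 Risk of the estimators

**Theorem 1.** *If (1) holds, then for all $m\ge m_0$ and $T\ge n$,*

$$
\sup_{\mathcal P^{\mathrm L}}E\|\widehat{\mathbf B}-\mathbf B\|_F^2\le\frac C{mT}.
$$

A second estimator works in every reading. By (C1), $b_{je}^2=\|\Phi_{je}\|_F^2$. Let $\check b_{je}$ be the square root of $\langle\widetilde\Phi_{je},\widetilde\Phi'_{je}\rangle$ after clipping it to $[0,1]$.

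**Theorem 2.** *In each reading, whether or not (1) holds, for $T>m\ge m_0$,*

$$
\sup_{\mathcal P^\bullet}E\|\check{\mathbf B}-\mathbf B\|_F^2\le C\Big(\frac1T+\frac{m^2}{T^2}\Big).
$$

**Remark 1.** The estimator $\check{\mathbf B}$ does not use $\mathbf B^0$ or $\delta$. Suppose that the reading is (L), the true $\mathbf B$ is fixed and regular, (1) holds, $m\ge m_0$ and $T/m\to\infty$. Run Step 3 over the ball of radius $(m/T)^{1/4}$ about $\check{\mathbf B}$. With probability tending to one, this ball contains $\mathbf B$ and lies within distance $\delta$ of it. Inequality (B.4) then gives an error $O_P((mT)^{-1/2})$ without a prescribed neighbourhood.

## 4 Minimax lower bounds

**Theorem 3.** *Let $m\ge m_0$ and $T\ge1$.*

*(i) $\mathcal R^{\mathrm L}\ge c/(mT)$. If (1) fails, then $\mathcal R^{\mathrm L}\ge c/T$.*

*(ii) $\mathcal R^{\mathrm R}\ge c/T$ and $\mathcal R^{\mathrm V}\ge c/T$.*

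*(iii) If (C3) is relaxed to allow dependence between innovations in the same row, the risk in reading (L) is at least $c/T$ even when (1) holds.*

*Parts (i) and (ii) hold already for Poisson innovations. All the bounds also hold for estimating $B_r/\|B_r\|_F$, for each lag $r$.*

The last statement shows that the obstruction does not come from the choice of scale between $A_r$ and $B_r$. Theorems 1–3 combine to give the main result.

**Theorem 4.** *Let $\mathbf B^0$ be regular, and adopt the standing conventions of Section 2.2. If (1) holds, then*

$$
\frac c{mT}\le\mathcal R^{\mathrm L}(m,T)\le\frac C{mT}\qquad\text{for all }T\ge n .
$$

*In reading (L) when (1) fails, and in readings (R) and (V) always,*

$$
\mathcal R^\bullet(m,T)\ge\frac cT\quad\text{for all }T\ge1,\qquad \mathcal R^\bullet(m,T)\le\frac CT\quad\text{for all }T\ge m^2 .
$$

**Table 1.** Largest order $p$ for which (1) holds.

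| Columns $n$ | 2–5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| Largest $p$ | none | 1 | 2 | 3 | 5 | 9 | 15 | 26 |

## 5 Comparison with PROJ and ICLS

PROJ replaces the unrestricted least squares estimate of each $B_r\otimes A_r$ by the nearest Kronecker product. ICLS solves the least squares equations within the bilinear model. In both, we normalize $\widehat A_r$ to have unit Frobenius norm and a positive sum of entries.

**Theorem 5.** *Fix $m$ and a process satisfying (C1)–(C3), in any reading, with $\mathbf B\in(0,1)^{n\times N}$. Let $\widehat b_{je}$ come from PROJ or from a consistent solution of the ICLS equations. As $T\to\infty$, $\sqrt T(\widehat b_{je}-b_{je})$ converges to a centred normal law whose variance is at least $c(n,p,K)>0$.*

Under (L) and (1), Theorem 1 gives $T\,E\|\widehat{\mathbf B}-\mathbf B\|_F^2\le C/m$. Least squares thus loses a factor of order at least $m$, and by Theorem 3 the order $1/m$ cannot be improved uniformly.

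## 6 Conclusions

The three readings of the MAT-INAR model share a conditional mean, but they can have different optimal rates. Under (C1)–(C3) and near generic column coefficients, the minimax risk for fixed $T\ge n$ tends to zero as $m\to\infty$ exactly when left thinning acts first and (1) holds.

Three questions remain. In the slow cases with $T<m^2$, we have not matched the lower bound. The lower bounds are worst-case statements over $A_r$ and $\Lambda$, so particular heterogeneous rows may allow a fast rate below the threshold. Finally, we have not treated a growing number of columns.

## Supplement: proofs

### A. Proofs for Section 2

**Proof of Proposition 1.**

*Branching representation.* Regard each counted unit as an individual. An individual at $(k,l,t)$ has a child at $(i,j,t+r)$ when $\alpha\beta=1$. Here $\alpha$ and $\beta$ are Bernoulli variables with means $(A_r)_{ik}$ and $(B_r)_{jl}$. Each individual carries its own independent variables, indexed as follows:

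- in (L), $\alpha$ by $(r,i)$ and $\beta$ by $(r,i,j)$;
- in (R), $\alpha$ by $(r,i,j)$ and $\beta$ by $(r,j)$;
- in (V), both by $(r,i,j)$.

The number of children is at most $n$ times the number of successful $\alpha$'s. The latter is a sum of independent Bernoulli variables with mean at most $pnK$.

Let $w$ be the vector of column sums in (C2). Then $1\le w\le K$ and $w^\top\Phi_+=w^\top-\mathbf 1^\top$. For an individual in cell $a$, the sum $W$ of $w$ over its children has mean $w_a-1$. Hence

$$
E\exp(2\eta W)\le\exp\{2\eta(w_a-1)+C\eta^2\}\qquad(0<\eta\le1).
$$

Choose $\eta$ with $C\eta\le1$. Induction on the number of generations gives

$$
E\exp(\eta\times\text{size of the individual's tree})\le\exp(2\eta w_a). \tag{A.1}
$$

For a site $o$ with time $t_o$, let $F_o(x)$ count the individuals at $x$ in the family of the innovation at $o$. The fields $F_o$ are independent, and the stationary process is $Y=\sum_oF_o$. By (A.1) and (C3), $|F_o|=\sum_xF_o(x)$ has bounded moments of every order. If the family has a member at time $t$, then $1+t-t_o\le p|F_o|$.

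*A one-site bound.* Let $x$ have time $t>t_o$, and let $G\ge0$ be a function of $F_o$ before time $t$. We claim that

$$
E\big[G\,F_o(x)|F_o|^q\big]\le\frac{C_q}{m(t-t_o)^2}\,E\big[G|F_o|^{q+3}\big]. \tag{A.2}
$$

Condition on the family before time $t$. Then $F_o(x)$ is at most a sum of $\alpha$-variables, one for each member at times $t-p,\dots,t-1$. Each has mean at most $K/m$. Forcing one of them to equal 1 adds at most $n$ fresh trees, which multiplies the conditional mean of $|F_o|^q$ by at most $C_q$. The number of these variables is at most $|F_o|\,1\{p|F_o|\ge t-t_o\}\le p^2|F_o|^3/(t-t_o)^2$. This proves (A.2).

There are $mn$ sites at each time, and only $o=x$ contributes when $t_o=t$. Taking $G=1$ therefore gives

$$
\sum_oE\big[F_o(x)|F_o|^q\big]\le C_q. \tag{A.3}
$$

*Parts (a) and (b).* By independence, $\operatorname{cum}(Y_{x_1},\dots,Y_{x_q})$ is a sum over $o$ of fixed linear combinations of the products

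$$
\prod_{P\in\pi}E\prod_{s\in P}F_o(x_s),
$$

where $\pi$ is a partition of $\{1,\dots,q\}$. Only roots with $t_o\le\min_st_s$ contribute.

For (a), use $1+\operatorname{sp}\le\prod_s(1+t_s-t_o)$ and $(1+t_s-t_o)F_o(x_s)\le p|F_o|F_o(x_s)$. After summing over $x_2,\dots,x_q$, each weighted product is at most $C_qE[F_o(x_1)|F_o|^{2q}]$. Now apply (A.3).

For (b), suppose $\operatorname{sp}>0$, with $x_1$ earliest and $x_q$ latest. Bound the other factors by $|F_o|$. Apply (A.2) at $x_q$, taking $G=F_o(x_1)$ if $1$ and $q$ share a block and $G=1$ otherwise. Each product is at most $C_qm^{-1}\operatorname{sp}^{-2}E[F_o(x_1)|F_o|^{q+3}]$. Apply (A.3) again.

*Part (c).* Take $\|h_s\|=1$ and expand the cumulant in coordinates $y_1,\dots,y_q$. We have $\prod_s|h_s(y_s)|\le\{h_1(y_1)^2+h_2(y_2)^2\}/2$. Part (a) bounds the sum arising from the first term. For the second term, stationarity lets us hold $t_2$ fixed instead of $t_1$, and (a) applies again.

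*Part (d).* The upper bound follows from (c). The residual $U_t=\operatorname{vec}Y_t-\operatorname{vec}\Lambda-\Phi X_t$ is a martingale difference with conditional covariance at least $I/K$. It is obtained from the centred process by a filter whose transfer function has bounded norm. So the spectral density of $\operatorname{vec}Y_t$ is at least $cI$, which gives the lower bound. ∎

**Proof of Proposition 2.** Given the past, row $i$ of $Y_t$ is the sum of its innovation and independent vectors $\alpha(\beta_1,\dots,\beta_n)$, one for each individual counted in $X_t$.

For a nonempty set $P$, such a vector has mixed moment $ab_e^P$, where $a=E\alpha$. Its mixed cumulant is therefore $b_e^P\,\mathsf c_{|P|}(a)$, where $\mathsf c_d(a)$ is the $d$th Bernoulli cumulant. This is a polynomial of degree $d$ with $\mathsf c_d(a)=a+O(a^2)$.

Let $a_{e,i}=\varphi_{e,i}/b_{1e}$ be row $i$ of $A_e$. By (C3), the conditional cumulant of $(Y_{ij,t})_{j\in P}$ is

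$$
\chi_{i,P}=\sum_eb_e^P\langle\mathsf c_{|P|}(a_{e,i}),X_{e,t}\rangle,
$$

plus the constant $\lambda_{ij}$ when $P=\{j\}$. The law of total cumulance (Brillinger, 1969) states that

$$
\operatorname{cum}(Y_{ij,t}:j\in S)=\sum_{\pi\text{ partition of }S}\operatorname{cum}(\chi_{i,P}:P\in\pi).
$$

For $|S|\ge2$ the constants drop out. Expand the polynomials and average over $i$. The linear term of the one-block partition gives $\sum_ez_eb_e^S$. Every other term is some $\gamma_\sigma$ multiplied by a polynomial in $\mathbf B$ and the $1/b_{1e}$. This defines $Q_\sigma$.

If $q=1$, bounded means give $|\gamma_\sigma|\le Cm^{1-d}$. If $q\ge2$, Proposition 1(c) and $\|\varphi_{e,i}^{d_s}\|\le Cm^{1/2-d_s}$ give $|\gamma_\sigma|\le Cm^{q/2-d}$. Both bounds are at most $C/m$. ∎

**Proof of Proposition 3.** Let $s(b)=(b^S)_{S\subseteq\{1,\dots,n\}}$, an affine chart of the Segre embedding of $(\mathbb P^1)^n$. Let $\mathcal T_b$ be the span of $s(b)$ and its $n$ partial derivatives.

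Theorem 4.1 of Catalisano, Geramita and Gimigliano (2011) implies that, for $n\ge5$, the $q$th secant variety of this embedding has projective dimension $\min\{q(n+1),2^n\}-1$. By Terracini's lemma, when $q(n+1)\le2^n$ the spaces $\mathcal T_b$ at $q$ general points of $\mathbb C^n$ span a space of dimension $q(n+1)$.

Suppose (1) holds. Then $n\ge6$, and we may take $q=N+1$. A translation of $b$ acts on $s(b)$ by an invertible linear map, so one of the points may be moved to $0$. The space $\mathcal T_0$ is spanned by the coordinates with $|S|\le1$. Passing to the quotient by $\mathcal T_0$ shows that $J$ has full column rank at the other $N$ points. Some maximal minor is thus a nonzero real polynomial, and $J(\mathbf B^0)$ has full column rank by regularity.

Suppose (1) fails, so that $N(n+1)>D$. Let $\varrho$ and $\varrho'$ be the largest ranks of $J$ and $J_{-e}$. By symmetry, $\varrho'$ does not depend on $e$. At a point where these ranks are attained, a kernel vector with $h_e\ne0$ exists exactly when $\varrho<\varrho'+n$.

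Assume instead that $\varrho=\varrho'+n$. Then at a general $\mathbf B$ every kernel vector has all $h_e=0$. The derivative columns are independent, so $N\le Nn\le D$. Since the kernel is nonzero, the $N$ vectors $f(b_e)$ are dependent. But the $D$ coordinates of $f$ are distinct monomials, so $N\le D$ general values of $f$ are independent. This is a contradiction. ∎

### B. Proofs for Section 3

**Lemma B.1.** *Under (C1)–(C3), in each reading, statistics (3) based on $T$ times satisfy the following.*

*(a) $\|\widehat k_S-k_S\|_{L^2}\le C(mT)^{-1/2}$ for $T\ge n$.*

*(b) For $V_{s,t}=\langle h_s,\widetilde X_t\rangle$ and $1\le q\le n\le T$,*
$$
\|\widehat{\operatorname{cum}}(V_1,\dots,V_q)-\operatorname{cum}(V_{1,t},\dots,V_{q,t})\|_{L^4}\le CT^{-1/2}\prod_s\|h_s\| .
$$

*(c) $\|\langle\widehat\Delta-\Delta,H\rangle\|_{L^2}\le CT^{-1/2}\|H\|_F$ for every fixed matrix $H$ and $T\ge4p$.*

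**Proof.** Call a family $(\xi_a)$ *summable* if $\sup_{a_1}\sum_{a_2,\dots,a_q}|\operatorname{cum}(\xi_{a_1},\dots,\xi_{a_q})|\le C_q$ for every $q\ge1$. An average of $M$ distinct members of such a family is within $CM^{-1/2}$ of its mean in $L^4$.

Summability passes to polynomials of bounded degree and coefficients, provided each involves boundedly many $\xi_a$ and each $\xi_a$ is used boundedly often. To see this, write a cumulant of products as a sum over connected partitions of products of cumulants (Leonov and Shiryaev, 1959). Order the blocks so that the first meets the fixed product and each later block meets a product already met. Then sum over the free indices in reverse order. Each block has a fixed argument when it is summed, so it contributes a bounded factor.

The family $(Y_x)$ is summable by Proposition 1(a). The centred forms $V_{s,t}$ with $\|h_s\|=1$ are summable by Proposition 1(c), and centring does not change the error in (b). This bounds the fluctuations in (a) and (b), which involve averages of $m\tau$ and $\tau$ terms.

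For the bias, let $P\subseteq\{1,\dots,q\}$ be nonempty. Since $\sum_a\omega^{a|P|}=q\,1\{|P|=q\}$,

$$
\operatorname{cum}(W_{s,t}:s\in P)=q\,1\{|P|=q\}\operatorname{cum}(V_{1,t},\dots,V_{q,t})+\text{terms of span at least }\tau .
$$

By Proposition 1, the last terms are $O(1/(m\tau))$ in (a) and $O(1/\tau)$ in (b). The moment–cumulant formula gives biases of these orders.

For (c), put $W_t=\widetilde X_t-\widetilde X_{t+\tau}$ and stack $W_1,\dots,W_\tau$ into $W$. This vector is centred and summable. We can write $\langle\widehat\Delta,H\rangle=W^\top\mathbf HW/(2\tau)$ with $\|\mathbf H\|_F^2=\tau\|H\|_F^2$. Then

$$
\operatorname{Var}(W^\top\mathbf HW)\le2\|\operatorname{Var}W\|_{\rm op}^2\|\mathbf H\|_F^2+\sum_{a,b,a',b'}|\mathbf H_{ab}\mathbf H_{a'b'}\operatorname{cum}(W_a,W_b,W_{a'},W_{b'})|\le C\|\mathbf H\|_F^2 .
$$

By Proposition 1(b), each of the $O(m^2)$ entries of $E\widehat\Delta-\Delta$ is $O(1/(m\tau))$. So the bias is $O(\|H\|_F/\tau)$. ∎

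**Lemma B.2.** *For $m\ge m_0$ and $T\ge n$, we have $\|\widehat\gamma_\sigma-\gamma_\sigma\|_{L^2}\le C(mT)^{-1/2}$.*

**Proof.** For $T\le m$ this follows from $|\gamma_\sigma|\le C_0/m$. Let $T>m$.

*Independence of the blocks.* In blocks 2 and 3, delete the families rooted at or before the end of the preceding block. The resulting three blocks are independent. By (A.1), the deletion changes the data with probability at most $Cm\exp(-cT)\le C/(mT)$. The joint law of the blocks is thus within $C/(mT)$ of the product of its marginals in total variation. The final estimators are bounded, so we may compute their errors under that product law.

*Functions of $\widehat\Gamma$.* Put $Z=\widehat\Gamma-\Gamma$. Lemma B.1(b), applied to each coordinate, shows that $\|Zx\|$ has $L^4$ norm at most $C\sqrt{m/T}\|x\|$ for every fixed complex vector $x$. We use Duhamel's formula,

$$
\exp(\mathrm is\widehat\Gamma)-\exp(\mathrm is\Gamma)=\mathrm i\int_0^s\exp\{\mathrm i(s-v)\widehat\Gamma\}\,Z\exp(\mathrm iv\Gamma)\,dv .
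$$

The exponentials are unitary. So the left side applied to $x$ has $L^4$ norm at most $C|s|\sqrt{m/T}\|x\|$. Fourier inversion for $g=g_\pm$ gives

$$
\big\|\,\|\{g(\widehat\Gamma)-g(\Gamma)\}x\|\,\big\|_{L^4}\le C\sqrt{m/T}\,\|x\| . \tag{B.1}
$$

Next multiply Duhamel's formula by fixed unit vectors $y^\top$ and $x$. Replacing $\widehat\Gamma$ by $\Gamma$ in the exponential inside the integral costs $Cs^2m/T$ in $L^2$, by Cauchy–Schwarz and the two $L^4$ bounds above. The remaining integral is $O(|s|T^{-1/2})$ in $L^2$ by Lemma B.1(b). Therefore

$$
\|y^\top\{g(\widehat\Gamma)-g(\Gamma)\}x\|_{L^2}\le C(T^{-1/2}+m/T)\|x\|\|y\| . \tag{B.2}
$$

*The estimates of $\Phi$.* Write $\widetilde\Phi=\Phi+\Theta+\Xi$ and $\widetilde\Phi'=\Phi+\Theta+\Xi'$, where

$$
\Theta=\Delta\{g_-(\widehat\Gamma)-\Gamma^{-1}\},\qquad \Xi=(\widehat\Delta-\Delta)g_-(\widehat\Gamma),
$$

and $\Xi'$ is defined likewise. The Frobenius norms of $\Phi$, $\Delta$ and $\Theta$ are bounded. Applying (B.1) to the rows of $\Delta$ shows that $\|\Theta\|_F$ is $O(\sqrt{m/T})$ in $L^4$.

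Conditionally on the other two blocks, Lemma B.1(c) gives $E\langle\Xi,H\rangle^2\le C\|H\|_F^2/T$. In particular $E\|\Xi\|_F^2\le Cm^2/T$. The same holds for $\Xi'$.

Let $\mathcal B$ be a bilinear form that depends only on block 1 and is bounded with respect to the Frobenius norm. Then

$$
\mathcal B(\widetilde\Phi,\widetilde\Phi')-\mathcal B(\Phi+\Theta,\Phi+\Theta)=\mathcal B(\Xi,\widetilde\Phi')+\mathcal B(\Phi+\Theta,\Xi')=O_{L^2}(T^{-1/2}+m/T). \tag{B.3}
$$

*Degree 2.* Apply (B.3) to the trace form containing $\widetilde M$. Removing $\Theta$ costs at most $C\|\Theta\|_F$. Replacing $\widetilde M$ by $M$ costs $\sum_i\varphi_{e,i}^\top(\widetilde M-M)\varphi_{e',i}$. Since $\sum_i\|\varphi_{e,i}\|\|\varphi_{e',i}\|\le C$, this is $O_{L^2}(T^{-1/2}+m/T)$, by (B.2) or by Lemma B.1(b) with $q=1$. The total error in $m\gamma_\sigma$ is $O_{L^2}(\sqrt{m/T})$, as required.

*Degree $d\ge3$.* Clipping gives $\|\widehat\varphi_{e,i}^{d_s}-\varphi_{e,i}^{d_s}\|\le Cm^{1-d_s}\|\widehat\varphi_{e,i}-\varphi_{e,i}\|$. Substitute the estimated rows into the $i$th cumulant of (2) one at a time. The Lipschitz constant is $Cm^{3/2-d}$ if $q=1$, and $Cm^{(q+1)/2-d}$ if $q\ge2$. Both are at most $C/m$. The change in $\gamma_\sigma$ is thus at most

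$$
Cm^{-2}\sum_{e,i}\|\widehat\varphi_{e,i}-\varphi_{e,i}\|\le Cm^{-3/2}\|\widetilde\Phi-\Phi\|_F=O_{L^2}((mT)^{-1/2}).
$$

Estimating the cumulants on block 3 adds $O_{L^2}(T^{-1/2}m^{q/2-d})$ by Lemma B.1(b), which is smaller. The final clipping cannot increase the error. ∎

**Proof of Theorem 1.** For two points in the domain of Step 3,

$$
\Psi(z,\mathbf B)-\Psi(z',\mathbf B')=\sum_e\big\{f(b_e)(z_e-z_e')+\overline{\nabla f}_e\,z_e'(b_e-b_e')\big\},
$$

where $\overline{\nabla f}_e$ is the average of $\nabla f$ over the segment from $b_e'$ to $b_e$. The matrix with blocks $(f(b_e),\overline{\nabla f}_e)$ is within $O(\delta)$ of $J(\mathbf B^0)$. By Proposition 3 and $z_e'\ge K^{-2}$, the difference has norm at least $c\|\mathbf B-\mathbf B'\|_F$.

The correction $\sum_\sigma Q_\sigma(\mathbf B)\widehat\gamma_\sigma$ has Lipschitz constant $O(1/m)$. So the same lower bound holds for the corrected map when $m\ge m_0$. Comparing the minimizer with the true parameter and using Proposition 2 yields

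$$
\|\widehat{\mathbf B}-\mathbf B\|_F\le C\Big(\|\widehat k-k\|+\sum_\sigma|\widehat\gamma_\sigma-\gamma_\sigma|\Big). \tag{B.4}
$$

Lemmas B.1(a) and B.2 finish the proof. ∎

**Proof of Theorem 2.** The reduction to independent blocks and (B.1)–(B.3) hold in every reading. Take $\mathcal B(\Phi,\Phi')=\langle\Phi_{je},\Phi'_{je}\rangle$, so that $\mathcal B(\Phi,\Phi)=b_{je}^2$.

We have $0\le\mathcal B(\Theta,\Theta)\le\|\Theta\|_F^2=O_{L^2}(m/T)$. Also $\mathcal B(\Theta,\Phi)=\sum_iy_i^\top\{g_-(\widehat\Gamma)-\Gamma^{-1}\}x_i$, where the $y_i$ are rows of $\Delta$ and the $x_i$ are rows of $\Phi_{je}$ padded with zeros. Since $\sum_i\|x_i\|\|y_i\|\le C$, (B.2) and (B.3) show that $b_{je}^2$ is estimated with error $O_{L^2}(T^{-1/2}+m/T)$. The same holds for $b_{je}$, which is bounded away from zero. ∎

### C. Proofs for Section 4

Let $d_H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Then $d_{TV}\le d_H$, and $d_H^2$ is subadditive over products. The *generating function* of a random vector $\xi\in\mathbb N_0^d$ is $E\prod_j(1+u_j)^{\xi_j}$. For $g=\sum_\nu g_\nu u^\nu$, put

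$$
\|g\|_*^2=\sum_\nu2^{|\nu|}\,\nu!\,g_\nu^2 .
$$

The first lemma uses Charlier orthogonality, a standard tool in Poisson approximation (see Zacharovas and Hwang, 2010).

**Lemma C.1.** *Let $P$ and $P'$ have generating functions $\exp(\ell)\prod_\iota(1+g_\iota)$ and $\exp(\ell')\prod_\iota(1+g_\iota')$, with finitely many factors. Suppose that:*

- *$\ell$ and $\ell'$ are polynomials, and $\exp(\ell-\frac12\sum_ju_j)$ and $\exp(\ell'-\frac12\sum_ju_j)$ generate compound Poisson laws;*
- *each $1+g_\iota$ and $1+g_\iota'$ generates a finitely supported law with mass at least $1/16$ at zero.*

*Then, with $\dot g_\iota=g_\iota'-g_\iota$,*

$$
d_H(P,P')\le\Big\|\ell'-\ell+\sum_\iota\dot g_\iota\Big\|_*+2\sum_\iota\max\{\|g_\iota\dot g_\iota\|_*,\|g_\iota'\dot g_\iota\|_*\}.
$$

**Proof.** Interpolate $\ell$ and each $g_\iota$ linearly in $s\in[0,1]$. The resulting function $G_s$ generates an independent sum $\eta+\eta'+\sum_\iota\xi_\iota$, where $\eta$ has independent Poisson($1/2$) coordinates. With $h=\ell'-\ell+\sum_\iota\dot g_\iota$,

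$$
\partial_sG_s=hG_s-\sum_\iota g_{\iota,s}\dot g_\iota\,\frac{G_s}{1+g_{\iota,s}} .
$$

Define $\mathsf C_\nu$ by $\sum_\nu\mathsf C_\nu y^\nu/\nu!=\prod_j\exp(-y_j)(1+2y_j)^{\eta_j}$. These variables are orthogonal, with $E\mathsf C_\nu^2=2^{|\nu|}\nu!$. Weighting by $\mathsf C_\nu$ multiplies the generating function by $u^\nu$. So for each polynomial $g$ there is a weight $\mathsf C[g]$, with $L^2$ norm $\|g\|_*$, that multiplies it by $g$.

Weighting by $I_\iota=1\{\xi_\iota=0\}/P(\xi_\iota=0)$ removes the factor $1+g_{\iota,s}$. This weight is independent of $\eta$ and has $L^2$ norm at most 4.

Hence the score at $s$ is the conditional expectation, given the sum, of $\mathsf C[h]-\sum_\iota\mathsf C[g_{\iota,s}\dot g_\iota]I_\iota$. Its $L^2$ norm is at most $\|h\|_*+4\sum_\iota\|g_{\iota,s}\dot g_\iota\|_*$. The Hellinger distance is at most half the integral of this norm over $s$. ∎

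The second lemma is a discrete form of a known bound in terms of the Hellinger process (Kabanov, Liptser and Shiryaev, 1986).

**Lemma C.2.** *Let $P$ and $Q$ be laws of a finite discrete sequence with the same initial law. Let $h_t$ be the Hellinger distance between their transition laws at step $t$. If $E_P\sum_th_t^2\le\eta$, then $d_{TV}(P,Q)\le3\eta^{1/3}$.*

**Proof.** Assume $0<\eta\le1$ and put $\rho=\eta^{2/3}$. Let $Q^*$ use the transitions of $Q$ while the predictable sum $\sum_{s\le t}h_s^2$ is at most $\rho$, and those of $P$ afterwards.

Backward induction, using $(1-a)(1-b)\ge1-a-b$, shows that the affinity of $P$ and $Q^*$ is at least $1-\rho/2$. Thus $d_{TV}(P,Q^*)\le\sqrt\rho$. The switch has $P$-probability at most $\eta/\rho$, and hence $Q^*$-probability at most $\eta/\rho+\sqrt\rho$. This also bounds $d_{TV}(Q,Q^*)$. Adding the two bounds proves the lemma. ∎

**A family with a fixed stationary mean.** Let $m>2(n+1)$, and put $\phi_l(k)=\sqrt2\cos(2\pi lk/m)$ for $1\le l\le n+1$ and $1\le k\le m$. These vectors and $\mathbf 1$ are orthogonal, each with squared norm $m$.

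Put $\bar B=\sum_rB_r^0$ and $\bar\mu=(I-\bar B)^{-1}\mathbf 1$. Fix a small $\epsilon>0$, and let $\mu$ be the $m\times n$ matrix with columns $\bar\mu_l(\mathbf 1+\epsilon\phi_l)$. For $y\in\mathbb R^N$ with $\|y\|<\epsilon$, define $A_r=m^{-1}\mathbf 1v_r^\top$, where

$$
v_r=(1-\epsilon^2)\mathbf 1+\sum_{l=1}^ny_{(r,l)}\phi_l+\Big\{2\epsilon^2-\epsilon^4-\sum_{l=1}^ny_{(r,l)}^2\Big\}^{1/2}\phi_{n+1}.
$$

Then $\|A_r\|_F=1$. For $e=(r,l)$, every entry in column $l$ of $A_r\mu$ equals $z_e=\bar\mu_l(1-\epsilon^2+\epsilon y_e)$. Thus $z$ ranges over an open set $\mathcal O$ that does not depend on $m$. The vector $v_e=v_r$ is Lipschitz in $z$ for the supremum norm, uniformly in $m$.

For $\|\mathbf B-\mathbf B^0\|_F\le\epsilon$, take independent Poisson innovations with means

$$
\lambda_{ij}=\mu_{ij}-\sum_ez_eb_{je}.
$$

All entries of $v_r$ and $\Lambda$ are $1+O(\epsilon)$, so they lie in $[1/2,2]$. Entrywise,

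$$
A_r\le(1+O(\epsilon))\,m^{-1}\mathbf 1\mathbf 1^\top,\qquad B_r\le(1+O(\epsilon))B_r^0. \tag{C.1}
$$

Since $\bar B$ has spectral radius below one, (C1)–(C3) hold for small $\epsilon$ and large $K$. Every member $(z,\mathbf B)$ of this family has stationary mean $\mu$.

**Lemma C.3.** *For two members of the family, put $\theta=\|z-z'\|+\|\mathbf B-\mathbf B'\|_F$. Put $\kappa=\|\Psi(z,\mathbf B)-\Psi(z',\mathbf B')\|$ in reading (L), and $\kappa=0$ in (R) and (V). There is $c_0>0$, independent of $m$ and $T$, such that the stationary laws of $(Y_1,\dots,Y_T)$ satisfy $d_{TV}\le1/2$ whenever $T(\theta^2+m\kappa^2)\le c_0$.*

**Proof.** *Step 1: one transition.* Let $\Pi(x)$ and $\Pi'(x)$ be the two laws of $Y_t$ given $X_t=x$. Put

$$
\zeta(x)=\sum_e\big\{\theta|\langle v_e,x_e-\mu_e\rangle|+|\langle v_e'-v_e,x_e-\mu_e\rangle|\big\}.
$$

We claim that

$$
d_H^2(\Pi(x),\Pi'(x))\le C\Big\{m\kappa^2+\frac{\zeta(x)^2}m+\frac{\theta^2\|x\|_1^2}{m^2}\Big\}, \tag{C.2}
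$$

$$
d_H^2(\Pi'(x),\Pi'(x'))\le C\Big\{\frac1m\sum_e\langle v'_e,x_e-x_e'\rangle^2+\frac{\|x-x'\|_1^2}{m^2}\Big\}. \tag{C.3}
$$

We apply Lemma C.1 with one factor for each individual counted in $x$.

In reading (L) the rows are conditionally independent. An individual counted in $x_{e,k}$ contributes $g=m^{-1}v_{e,k}w_e$ to each row, where $w_e(u)=\prod_j(1+b_{je}u_j)-1$. For row $i$,

$$
\ell+\sum_\iota g_\iota=\sum_j\mu_{ij}u_j+\sum_{|S|\ge2}\Psi_S(z,\mathbf B)u^S+\frac1m\sum_e\langle v_e,x_e-\mu_e\rangle w_e. \tag{C.4}
$$

The first sum on the right is the same for both members. The two row laws are therefore at distance at most $C\{\kappa+\zeta(x)/m+\theta\|x\|_1/m^2\}$. Squaring and summing over rows gives (C.2).

In reading (V) the rows are conditionally independent, and we take $d=n$. In reading (R) the columns are conditionally independent, and we take $d=m$. The respective factors are

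$$
g=\prod_j\Big(1+\frac{v_{e,k}b_{je}u_j}m\Big)-1,\qquad g=b_{je}\Big\{\prod_i\Big(1+\frac{v_{e,k}u_i}m\Big)-1\Big\}.
$$

In all three readings the mass at zero is at least $(1-2/m)^m\ge1/16$.

In (V) and (R), the linear coefficient of $\ell+\sum_\iota g_\iota$ at cell $(i,j)$ is $\mu_{ij}+m^{-1}\sum_eb_{je}\langle v_e,x_e-\mu_e\rangle$. So the linear part of the difference has norm at most $C\sqrt d\,\zeta(x)/m$.

The nonlinear part of $\dot g$, and the products $g\dot g$ and $g'\dot g$, are dominated coefficientwise by the terms of degree at least two in $C\theta\exp(6\sum_ju_j/m)$. Their squared norms are at most

$$
C\theta^2\sum_{a\ge2}\frac{(72d/m^2)^a}{a!}\le\frac{C\theta^2d^2}{m^4}.
$$

Summing the squared distances over the $mn/d$ independent rows or columns gives (C.2).

For (C.3), use the primed parameters on both sides. Give an individual present in only one state the factor $g=0$ in the other. Only $\|x-x'\|_1$ factors differ, and the same computations give the claim.

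*Step 2: changing the transitions.* Let $P$ and $P'$ be the two stationary laws. By independence of the families $F_o$ and their moment bounds,

$$
\operatorname{Var}\langle v,X_{e,t}\rangle\le\|v\|_\infty^2\sum_{o:\,t_o<t}E\big[|F_o|^2;\ p|F_o|\ge t-p-t_o\big]\le Cm\|v\|_\infty^2 .
$$

It follows that $E\|X_t\|_1^2\le Cm^2$. Under $P$, the mean of (C.2) at $x=X_t$ is thus at most $C(\theta^2+m\kappa^2)$.

Fix an integer $t_*\ge1$. Let $Q$ agree with $P$ up to time $-p-t_*$ and use $\Pi'$ afterwards. By Lemma C.2, the laws of $(Y_1,\dots,Y_T)$ satisfy

$$
d_{TV}(P,Q)\le C\{(T+p+t_*)(\theta^2+m\kappa^2)\}^{1/3}. \tag{C.5}
$$

*Step 3: changing the initial law.* Couple $Y\sim Q$ and $Y'\sim P'$ up to time 0, using the same families for all innovations after time $-p-t_*$. Both processes have mean $\mu$ at every time, because $\mu$ is a fixed point of both mean recursions.

For $1-p\le t\le0$, the difference $Y_t-Y_t'$ therefore has mean zero and comes only from the older families. These have bounded moments under $Q$ too. Indeed, they are stochastically dominated by the families for the upper bounds in (C.1), to which the proof of (A.1) applies.

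In either process, the older families contribute to $\langle v,(Y_t)_{\cdot l}\rangle$ a variance of at most $Cm\|v\|_\infty^2\sum_{a>t_*}a^{-2}$. Their total count at time $t$ has mean and variance at most $Cm/t_*$. Consequently

$$
M=\frac1m\sum_{t=1-p}^0\sum_{r,l}\langle v_r',(Y_t-Y_t')_{\cdot l}\rangle^2+\frac1{m^2}\Big(\sum_{t=1-p}^0\|\operatorname{vec}(Y_t-Y_t')\|_1\Big)^2
$$

satisfies $EM\le C/t_*$.

Couple the next $p$ transitions maximally. As long as the earlier ones have agreed, (C.3) bounds each conditional failure probability by $C\sqrt M$. After $p$ agreements the states coincide, and the processes can be kept equal. Hence the laws of $(Y_1,\dots,Y_T)$ satisfy $d_{TV}(Q,P')\le C/\sqrt{t_*}$.

Choose $t_*$ to make this at most $1/4$. Then choose $c_0$ to make (C.5) at most $1/4$. ∎

**Proof of Theorem 3.** We use Le Cam's two-point bound. If two laws are within $1/2$ in total variation and their targets are at distance $a$, every estimator has squared risk at least $a^2/16$ under one of them.

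Fix a lag $r$. The map $B_r\mapsto B_r/\|B_r\|_F$ has nonzero derivative at $B_r^0$ in every direction not proportional to $B_r^0$. A small step of size $s$ in such a direction separates both this target and $\mathbf B$ by at least $cs$.

*Part (ii) and the first bound in (i).* Fix $z\in\mathcal O$ and increase one entry of $B_r^0$ by $s$. Then $\theta=s$ and $\kappa\le Cs$. Lemma C.3 permits $s=c(mT)^{-1/2}$ in (L), and $s=cT^{-1/2}$ in (R) and (V).

*The second bound in (i).* Take $(\eta_e,h_e)$ from Proposition 3 with $h_{(r,1)}\ne0$. Choose $z\in\mathcal O$ so that the matrix with columns $h_{(r,l)}/z_{(r,l)}$ is not proportional to $B_r^0$. This is possible: if it is proportional for one $z$, the factor is nonzero, and changing $z_{(r,1)}$ alone destroys proportionality.

The differential of $\Psi$ has the same rank as $J(\mathbf B)$, and this rank is constant near $\mathbf B^0$ by regularity. At $(z,\mathbf B^0)$ it annihilates the direction $\dot z_e=\eta_e$, $\dot b_e=h_e/z_e$. By the constant rank theorem, there is a smooth curve through this point, with this velocity, along which $\Psi$ is constant.

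The curve does not depend on $m$. A step of size $s$ along it has $\kappa=0$ and $\theta\le Cs$. So Lemma C.3 permits $s=cT^{-1/2}$.

*Part (iii).* Fix $z$ and perturb one entry of $B_r^0$ by $s$. Keep the innovation rows independent, and give row $i$ the log generating function

$$
\sum_j\lambda_{ij}u_j+\epsilon\sum_{|S|\ge2}\Big\{\prod_{j\in S}(1+u_j)-1-\sum_{j\in S}u_j\Big\}+\sum_{|S|\ge2}\{\Psi_S(z,\mathbf B^0)-\Psi_S(z,\mathbf B)\}u^S .
$$

Expand this in the basis $\prod_{j\in S}(1+u_j)-1$, $S\ne\emptyset$. The coefficients are $\epsilon+O(s)$ for $|S|\ge2$, and $1+O(\epsilon+s)$ for $|S|=1$. For small $\epsilon$, and then small $s$, it defines a compound Poisson law with means $\lambda_{ij}$. This law meets the marginal conditions in (C3) and the hypothesis of Lemma C.1.

In (C.4), the term $\Psi(z,\mathbf B)$ is now replaced by a quantity common to both members. So (C.2) holds with $\kappa=0$, and (C.3) is unchanged. Steps 2 and 3 of Lemma C.3 apply with one family for each innovation row. Hence $s=cT^{-1/2}$ is permitted. ∎

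### D. Proof of Theorem 5

Let $\vartheta$ be local coordinates for $(A_1,\dots,A_p,\mathbf B,\Lambda)$ subject to $\|A_r\|_F=1$. Let $G_t$ be the Jacobian of $\operatorname{vec}\Lambda+\Phi X_t$ in $\vartheta$, and let $U_t$ be the residual from the proof of Proposition 1(d). The process is ergodic with finite moments of all orders. Both estimators have an expansion

$$
\widehat b_{je}-b_{je}=\frac1T\sum_t\langle h_t,U_t\rangle+o_P(T^{-1/2}),\qquad E(G_t^\top h_t)=\nabla_\vartheta b_{je}, \tag{D.1}
$$

in which $h_t$ is an affine function of $X_t$.

For ICLS, Taylor expansion of the least squares equations gives $h_t=G_t\{E(G_t^\top G_t)\}^{-1}\nabla_\vartheta b_{je}$. The inverse exists because $\Gamma$ is positive definite and the normalized parametrization is an immersion.

PROJ is a function $\psi$ of the unrestricted estimate of $\Phi$. This function equals $b_{je}$ on the model. It is smooth near $\Phi$, because each rearranged Kronecker product has a simple leading singular value. The delta method gives $h_t=\nabla\psi\,\Gamma^{-1}(X_t-EX_t)$, and the chain rule gives the second identity in (D.1).

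By the martingale central limit theorem, the limit is normal with variance $E\langle h_t,U_t\rangle^2\ge K^{-1}E\|h_t\|^2$.

Consider the direction $\dot\vartheta$ that increases $b_{je}$ at unit speed and decreases column $j$ of $\Lambda$ at speed $A_e\mu_e$. Then $G_t\dot\vartheta$ equals $A_e(X_{e,t}-\mu_e)$ in column $j$ and is zero elsewhere. Proposition 1(d) gives $E\|G_t\dot\vartheta\|^2\le C_1\|A_e\|_F^2=C_1$. By (D.1) and Cauchy–Schwarz,

$$
1=\{E\langle h_t,G_t\dot\vartheta\rangle\}^2\le C_1E\|h_t\|^2 .
$$

The limiting variance is therefore at least $1/(KC_1)$. ∎

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 3099–3132.

Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. *J. Econometrics* 149, 12–25.

Brillinger, D. R. (1969). The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* 21, 215–218.

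Catalisano, M. V., Geramita, A. V. and Gimigliano, A. (2011). Secant varieties of $\mathbb P^1\times\cdots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *J. Algebraic Geom.* 20, 295–327. arXiv:0809.1701.

Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued time series. *J. Econometrics* 222, 539–560.

Cui, K., Guo, T. and Wang, S. (2025). Reduce-rank matrix integer-valued autoregressive model. arXiv:2509.03338.

Cui, K. and Hu, Y. (2026). Signed matrix thinning and projection estimation for integer-valued autoregressive models. arXiv:2608.00609.

Delattre, S. and Fournier, N. (2016). Statistical inference versus mean field limit for Hawkes processes. *Electron. J. Statist.* 10, 1223–1295.

Good, I. J. (1975). A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78, 333–337.

Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71, 19–35.

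Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4, 319–329.

Liu, C., Xu, N. and Yang, K. (2026). A new matrix-variate integer-valued autoregressive process with matrical negative binomial thinning. arXiv:2608.21921.

Podosinnikova, A., Bach, F. and Lacoste-Julien, S. (2015). Rethinking LDA: moment matching for discrete ICA. *Advances in Neural Information Processing Systems* 28.

Xu, N., Yang, K. and Zhu, F. (2025). Matrix-variate integer-valued autoregressive processes. arXiv:2509.07347.

Xu, Y., Sarkar, P., Khare, K. and Michailidis, G. (2026). High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171.

Zacharovas, V. and Hwang, H.-K. (2010). A Charlier–Parseval approach to Poisson approximation and its applications. *Lith. Math. J.* 50, 88–119.
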